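# How Many Matched Subjects Reveal Conditional Dependence? Five Are Necessary and Sufficient for Distance Comparisons in Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional ball covariance detects an association between a genotype and a non-Euclidean response by comparing distances among six subjects who share a covariate value. We ask how many such subjects are needed. For responses in a complete connected Riemannian manifold or a separable Hilbert space, of dimension at least two, the answer is five. A five-subject statistic characterizes conditional independence and dominates conditional ball covariance. In contrast, the genotypes of four subjects and the complete ranking of their response distances can have exactly the same joint law with and without conditional dependence. For finitely many genotypes and a response on a line or a circle, the answer is four. In dimension at least 13, no bounded four-subject kernel with mean zero under independence dominates ball covariance, even if it uses the responses themselves. In these dimensions, for a large number $N$ of equally likely, unrelated strata and at most $N$ subjects, exact screening of $p$ predictors at a small signal level $v$ has minimax sample size of order $N^{4/5}(\log p/v^2)^{1/5}$.

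**Keywords:** Conditional ball covariance; Conditional screening; Distance comparisons; Non-Euclidean response; U-statistic.

## 1. Introduction

Imaging genetics relates genotypes to objects such as the outline of a brain structure. Often the only tool available for such an object is a distance, and the ranking of distances is more trustworthy than their values. The analysis must also adjust for covariates, since both the response and the allele frequencies may change from one stratum to another. Without a model linking the strata, subjects must be compared within a stratum. The number of matched subjects that a method needs then limits how finely one can adjust.

Gao et al. (2025) extended the ball covariance of Pan et al. (2020) to this conditional setting and used it to screen SNPs for association with corpus callosum shape. Their Theorem 2 writes conditional ball covariance as the mean of a function of distance comparisons among six observations with a common covariate value. Is six necessary?

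For real variables the corresponding question is settled. Hoeffding (1948) used the ranks of five observations, and Yanagimoto (1970) and Bergsma and Dassios (2014) showed that four suffice under regularity conditions. Grünewald and Huang (2026) and Bergsma and Dassios (2026) removed those conditions. Three do not suffice; see Král' and Pikhurko (2013) for the permutation version. For vectors, distance covariance (Székely et al., 2007; Lyons, 2013) and projection averaging (Kim et al., 2020) also use four observations, but need numerical distances or angles. Four is likewise the critical number of observations per stratum in the discrete conditional independence tests of Canonne et al. (2018). Heller and Heller (2016) observed that a univariate statistic becomes a multivariate one if an extra observation serves as a center. To our knowledge, whether this extra observation can be avoided has not been studied.

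This article shows that it cannot be avoided in any dimension greater than one. The obstruction is a failure of identifiability, so it covers all functionals of the law of four genotypes and their ranked response distances. Any dependent law with a binary predictor and untied response distances can occupy a fixed fraction of the population and leave no trace in these data. From dimension 13 onward, a quantitative obstruction persists for procedures that see the responses in full, and it determines the sample size needed for screening with many strata. These impossibility results are our main contribution. The matching five-subject statistic combines known ideas.

Section 2 fixes notation and states the problem. Section 3 presents the results, Section 4 specializes them to common response spaces, and Section 5 discusses their limits. All proofs are in the Supplement.

## 2. Preliminaries

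### 2.1. Notations

The response space $(\mathcal Y,\rho)$ is either a complete connected Riemannian manifold with its geodesic distance or a separable real Hilbert space. Its dimension is $d\in\{1,2,\ldots,\infty\}$, with $d=\infty$ allowed only in the Hilbert case. The predictor $X$ takes values in a Borel subset $\mathcal X$ of a Euclidean space. We assume that $\mathcal X$ contains two points, labelled 0 and 1. The main example is a genotype in $\{0,1,2\}$.

Write $B(y,r)$ for a closed ball and $\bar B(y,y')=B(y,\rho(y,y'))$, and similarly in $\mathcal X$. For a law $\theta$ on $\mathcal X\times\mathcal Y$ with margins $\mu,\nu$, the ball covariance is

$$
\mathcal V^2(\theta)=\iint\big[\theta\{\bar B(x,x')\times\bar B(y,y')\}-\mu\{\bar B(x,x')\}\,\nu\{\bar B(y,y')\}\big]^2\,\theta(dx,dy)\,\theta(dx',dy').
$$

The conditional ball covariance $\mathcal V^2(X,Y|Z)$ is this functional evaluated at the conditional law of $(X,Y)$ given a covariate $Z$.

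By *$k$ matched subjects* we mean pairs $(X_1,Y_1),\ldots,(X_k,Y_k)$ obtained by drawing $Z$ once and then sampling independently from that conditional law. Their *pattern* is the array

$$
\Pi(Y_1,\ldots,Y_k)=\big(I\{\rho(Y_i,Y_j)\le\rho(Y_l,Y_m)\}\big)_{1\le i,j,l,m\le k}.
$$

It contains every indicator $I\{Y_l\in\bar B(Y_i,Y_j)\}$ used by ball covariance, and also the comparisons between disjoint pairs.

### 2.2. Problem formulation

**Definition 1.** A *kernel of degree $k$* is a bounded measurable function $H$ of $k$ pairs $(x_i,y_i)$. It is *ordinal* if it depends on the responses only through their pattern. It is *valid* if its mean $E_\theta H$ under $\theta^{\otimes k}$ is nonnegative for every $\theta$, and is zero exactly when $\theta$ is a product law.

The mean of a valid kernel over $k$ matched subjects vanishes if and only if $X\perp Y\mid Z$. We seek the least degree of a valid ordinal kernel. No restriction is placed on how the kernel uses the predictor.

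## 3. Methods

### 3.1. Conditional split covariance

Take five subjects and use one as a center. Split the other four into the two nearer and the two farther, once by predictor distance and once by response distance. Break ties at random, independently in the two rankings. Regard each split as one of the three pairings $12|34$, $13|24$, $14|23$, forgetting which pair is nearer.

**Definition 2.** Let $H_5$ be the probability, over the tie-breaking, that the two splits agree, minus $1/3$. The *split covariance* is $\mathcal S(\theta)=E_\theta H_5$, and $\mathcal S(X,Y|Z)$ is its conditional version.

This is the centering device of Heller and Heller (2016) applied to the Bergsma–Dassios sign covariance.

**Theorem 1.** *The kernel $H_5$ is ordinal and valid, and $\mathcal S(\theta)\ge\frac34\mathcal V^2(\theta)$ for every $\theta$.*

Thus five subjects retain every signal seen by conditional ball covariance.

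### 3.2. What four matched subjects cannot reveal

Call a law *untied* if the six distances among four independent responses are almost surely distinct. On a manifold, every law whose response has a density is untied.

**Theorem 2 (Exact masking).** *There is an absolute constant $\lambda>0$ with the following property. Let $d\ge2$, and let $\theta^*$ be any untied law on $\{0,1\}\times\mathcal Y$. There are laws $P_0,P_1$ of $(X,Y,Z)$, with finitely many strata, such that:*

1. *$X\perp Y\mid Z$ under $P_0$;*
2. *under $P_1$, one stratum has probability $\lambda$ and conditional law $\theta^*$;*
3. *for four matched subjects, $(X_1,\ldots,X_4,\Pi(Y_1,\ldots,Y_4))$ has the same law under $P_0$ and $P_1$, and under this law $(X_1,\ldots,X_4)$ is independent of the pattern.*

*If $d<\infty$, the laws of $Y$ given $X$ in all the other strata can be taken to have smooth densities.*

The hidden association may be as strong as one likes: under $\theta^*$, the response may determine the genotype. Neither ties nor heavy tails are needed for the masking.

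**Theorem 3 (Least degree).** *If $d\ge2$, the least degree of a valid ordinal kernel is five. If $d=1$ and $\mathcal X$ is finite, it is four.*

The fifth subject is a cost of confounding. For binary $X$ with $q_a=P(X=a)$, expanding the square in the definition gives

$$
\mathcal V^2(\theta)=\sum_{a=0}^1E\Big[I(X_1=X_2=a)\prod_{j=3}^4\{I(X_j=a)-q_a\}\,I\{Y_j\in\bar B(Y_1,Y_2)\}\Big].
$$

If the genotype frequencies are the same in all strata, four-subject ordinal data therefore determine $E\mathcal V^2(X,Y|Z)$. Theorem 2 shows that this fails when the frequencies may vary with $Z$.

The ordinal restriction in Theorem 3 is essential, because four-subject measures such as distance covariance characterize independence in Euclidean space. In higher dimensions, however, even full access to four responses does not recover the ball covariance signal.

**Theorem 4 (Masking of the full responses).** *There is an absolute constant $c_0>0$ such that, if $d\ge13$, then for every $\eta>0$ there are laws $P_0,P_1$ of $(X,Y,Z)$, with $X$ binary, for which:*

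1. *$X\perp Y\mid Z$ under $P_0$, while $E\mathcal V^2(X,Y|Z)\ge c_0$ under $P_1$;*
2. *the two laws of $(X_i,Y_i)_{i\le4}$ for four matched subjects are within $\eta$ in total variation.*

*In particular, let $\psi\ge0$ be nondecreasing and positive on $(0,\infty)$. If $d\ge13$, no kernel $H$ of degree four has mean zero under all product laws and satisfies $E_\theta H\ge\psi\{\mathcal V^2(\theta)\}$ for all $\theta$.*

### 3.3. Screening with many strata

Suppose that we observe $n$ independent copies of $(X^{(1)},\ldots,X^{(p)},Y,Z)$. The target is the active set $\mathcal A=\{r:X^{(r)}\not\perp Y\mid Z\}$. We impose two conditions.

- **(A1)** $Z$ is uniform on $\{1,\ldots,N\}$.
- **(A2)** $E\mathcal V^2(X^{(r)},Y|Z)\ge v$ for every $r\in\mathcal A$, where $0<v\le1$.

Condition (A2) is an unnormalized version of the minimum signal condition of Gao et al. (2025). No relation between the strata is assumed. Consider the following procedure.

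1. In each stratum with at least five subjects, evaluate $H_5$ for predictor $r$ on the first five. Let $\hat{\mathcal S}_r$ be the average, or zero if there is no such stratum.
2. Select $\hat{\mathcal A}=\{r:\hat{\mathcal S}_r>3v/8\}$.

**Theorem 5.** *Let $5\le n\le N$, $p\ge16$, and $v_n=(N^4\log p/n^5)^{1/2}$. There are absolute constants $c,C,N_0>0$ such that:*

1. *if $v\ge Cv_n$, then $P(\hat{\mathcal A}=\mathcal A)\ge1-1/p$ under every law satisfying (A1) and (A2);*
2. *if $d\ge13$, $N\ge N_0$, and $v\le c\min(1,v_n)$, then every procedure based on the full sample fails to recover $\mathcal A$ with probability at least $1/2$ under some law satisfying (A1) and (A2), with binary predictors.*

The lower bound allows numerical distances, coordinates, and comparisons across strata. In this regime, none of them improves the rate attained by distance comparisons among five subjects.

For fixed $p$ and $v$, order $N^{4/5}$ subjects suffice. By comparison, the expected number of strata with at least six subjects is at most $n^6/(720N^5)$. A within-stratum U-statistic of degree six typically has no terms until $n$ is of order $N^{5/6}$.

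## 4. Consequences for Shape, Directional and Functional Responses

Gao et al. (2025) describe the corpus callosum by 50 planar landmarks. The associated shape space is $\mathbb{CP}^{48}$, of real dimension 96, so all our lower bounds apply. They apply more generally to planar shapes with at least nine landmarks and to functional responses in $L^2$.

The two directional models in their simulations lie on opposite sides of Theorem 3. For a genotype predictor, the least degree is four on the circle and five on the sphere.

These conclusions concern adjustment without a model across strata, as with fine matching or many crossed factors. Their corpus callosum analysis smooths over age, and Theorem 5 does not describe that regime.

## 5. Conclusion and Discussion

In the spaces considered here, distance comparisons require exactly five matched subjects once the response has two dimensions. The proof explains the difference from the line. A valid four-subject kernel induces a bounded positive semidefinite kernel, and such a kernel cannot jump when two distances exchange ranks. In the plane these exchanges connect all 720 rankings. On the line, points cannot change order without colliding, and a kernel may jump at a collision.

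The constants in the lower bounds come from a separation argument and are not explicit. We have not studied the finite-sample performance of $\hat{\mathcal S}_r$ numerically. We also do not know whether Theorem 4 and the lower bound in Theorem 5 hold for $2\le d\le12$.

## Supplement: Technical Proofs

### S.1. Proof of Theorem 1

The kernel is ordinal by construction. We use the following known identity (Yanagimoto, 1970; Drton et al., 2020, equation (6.1); see Bergsma and Dassios, 2026, equation (2), for this normalization). If $(U,V)$ has uniform margins and $w(u,v)=P(U\le u,V\le v)-uv$, then the sign covariance is

$$
\tau^*(U,V)=12\,E\,w(U,V)^2+24\iint w(u,v)^2\,du\,dv. \tag{1}
$$

Here $\tau^*=E(a_Ua_V)$ over four independent copies, where $a=I(\text{split is }13|24)-I(\text{split is }12|34)$. By exchangeability, $\tau^*=P(\text{the splits agree})-1/3$.

Fix a center $(x,y)$. Let $F,G$ be the distribution functions of $R_X=\|X-x\|$ and $R_Y=\rho(Y,y)$. Set

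$$
U=F(R_X-)+W\{F(R_X)-F(R_X-)\},
$$

with $W$ an independent uniform variable. Define $V$ from $R_Y$ in the same way, using another independent uniform variable. These transforms implement the tie-breaking, so $\mathcal S(\theta)$ is the average of (1) over the center. Moreover,

$$
w\{F(r),G(s)\}=\theta\{B(x,r)\times B(y,s)\}-\mu\{B(x,r)\}\nu\{B(y,s)\}. \tag{2}
$$

Given $(R_X,R_Y)$, the pair $(U,V)$ is uniform on a possibly degenerate rectangle with upper corner $(F(R_X),G(R_Y))$. On this rectangle $w$ is affine in each coordinate. Every affine function $\ell$ satisfies $\int_0^1\ell^2\ge\ell(1)^2/4$. Applying this twice gives

$$
E\,w(U,V)^2\ge\tfrac1{16}E\,w\{F(R_X),G(R_Y)\}^2.
$$

Averaging over the center yields $\mathcal S\ge\frac{12}{16}\mathcal V^2$.

Under independence, $w=0$ and so $\mathcal S=0$. Conversely, if $\mathcal S=0$, then (2) vanishes for all $r,s$ at $\theta$-almost every center. Let $\nu_x$ be the law of $Y$ given $X=x$. By the Besicovitch differentiation theorem, applied to a countable convergence-determining class,

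$$
\theta\{B(x,r)\times\cdot\,\}/\mu\{B(x,r)\}\longrightarrow\nu_x\quad\text{weakly as }r\downarrow0
$$

for $\mu$-almost every $x$. Hence $\rho(y,\cdot)$ has the same law under $\nu_x$ and $\nu$ for $\theta$-almost every $(x,y)$.

On a manifold, Radon measures can be differentiated along balls (Federer, 1969, Sections 2.8–2.9; compare Wang et al., 2024). Thus $d\nu_x/d(\nu_x+\nu)=1/2$ holds $\nu_x$-almost everywhere. This gives $\nu\ge\nu_x$, and therefore $\nu=\nu_x$.

On a Hilbert space, let $m_\nu$ be the mean embedding for the kernel $\exp(-\|y-y'\|^2)$, which is injective (Ziegel et al., 2024). We have $\langle m_{\nu_x},m_{\nu_x}\rangle=\langle m_{\nu_x},m_\nu\rangle$ and $\int m_{\nu_x}\,\mu(dx)=m_\nu$. It follows that $\int\|m_{\nu_x}-m_\nu\|^2\mu(dx)=0$. In both cases $\theta=\mu\otimes\nu$. ∎

### S.2. A criterion for masking

Let $\mathcal P$ be a finite set on which the permutations of $\{1,2,3,4\}$ act. A *design* consists of a measurable space $\Omega$, a convex set $\mathcal N$ of probability measures on it, and an equivariant measurable map $\Pi:\Omega^4\to\mathcal P$. The map need only be defined almost everywhere under products of members of $\mathcal N$. For $h:\mathcal P\to\mathbb R$, write

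$$
h[\alpha_1,\alpha_2,\alpha_3,\alpha_4]=\int h(\Pi)\,d\alpha_1\,d\alpha_2\,d\alpha_3\,d\alpha_4,
$$

extended multilinearly to the span of $\mathcal N$.

A family of designs is *full* if every $\pi\in\mathcal P$ occurs almost surely under some such product in some design. Call $h$ *admissible* if:

- **(a)** $h$ is invariant under the eight permutations preserving the pairing $12|34$;
- **(b)** $h(\pi)+h((2\,3)\pi)+h((2\,4)\pi)=0$ for every $\pi$;
- **(c)** in every design, $h[\sigma,\sigma,\beta,\beta]\ge0$ for all $\beta\in\mathcal N$ and $\sigma\in\operatorname{span}\mathcal N$.

A *stratum law* is $\theta=q\,\delta_1\otimes\alpha+(1-q)\,\delta_0\otimes\beta$, where $0<q<1$, $\alpha,\beta$ belong to one design, and $\delta$ denotes a point mass. Let $\Lambda(\theta)$ be the law of $(X_1,\ldots,X_4,\Pi)$ under $\theta^{\otimes4}$. Let $\mathcal C$ be the convex hull of these laws. It lies in the finite-dimensional affine space $\mathbb A$ of permutation-invariant signed measures of mass one on $\{0,1\}^4\times\mathcal P$.

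Choose any finite list $\nu_1,\ldots,\nu_m$ from the designs whose pattern laws $\Pi_*(\nu_l^{\otimes4})$ linearly span all the laws $\Pi_*(\nu^{\otimes4})$. Let $Q_0$ be uniform on the $5m$ product laws

$$
\operatorname{Bernoulli}(i/6)\otimes\nu_l,\qquad 1\le i\le5,\quad 1\le l\le m,
$$

and put $\Lambda_0=\int\Lambda\,dQ_0$. Under $\Lambda_0$, the genotypes are independent of $\Pi$.

**Lemma 1.** *If the family is full and zero is the only admissible function, then $\Lambda_0$ is an interior point of $\mathcal C$ in $\mathbb A$.*

*Proof.* Otherwise, the supporting hyperplane theorem gives a nonzero permutation-invariant function $H$ on $\{0,1\}^4\times\mathcal P$ whose mean is nonnegative on $\mathcal C$ and zero at $\Lambda_0$. Its mean vanishes at each of the $5m$ product laws. At a general product law, the mean is linear in the pattern law and a polynomial of degree at most four in $q$. It therefore vanishes at every product law.

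Let $h_j(\pi)$ be the value of $H$ when exactly the first $j$ genotypes equal one. Then

$$
\sum_{j=0}^4\binom4jq^j(1-q)^{4-j}\,h_j[\underbrace{\alpha,\ldots,\alpha}_{j},\underbrace{\beta,\ldots,\beta}_{4-j}]\ge0, \tag{3}
$$

with equality for all $q$ when $\alpha=\beta$. Hence $h_j[\beta,\beta,\beta,\beta]=0$ for every $j$ and $\beta$. Since $h_0,h_4$ are symmetric, polarization and fullness give $h_0=h_4=0$.

We use the following observation twice. Suppose that $g[\beta,\beta,\beta,\beta]=0$ and $g[\alpha,\beta,\beta,\beta]\ge0$ for all $\alpha,\beta\in\mathcal N$. Take $\beta=\sum_{i=1}^4t_i\alpha_i$ with positive weights. The nonnegative numbers $g[\alpha_i,\beta,\beta,\beta]$ have weighted sum zero, so each is zero. Thus the homogeneous polynomial $g[\alpha_1,\beta,\beta,\beta]$ in $t$ vanishes identically. Its coefficient of $t_2t_3t_4$ gives

$$
\sum_{\{i,j,k\}=\{2,3,4\}}g[\alpha_1,\alpha_i,\alpha_j,\alpha_k]=0, \tag{4}
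$$

where the sum has six terms.

Divide (3) by $q$ and let $q\downarrow0$. The observation applies to $h_1$, which is symmetric in its last three arguments, so $h_1=0$. Interchanging the two genotypes gives $h_3=0$.

For $h=h_2$, inequality (3) now reads $h[\alpha,\alpha,\beta,\beta]\ge0$. Replacing $\alpha$ by $(1-t)\beta+t\alpha$ and differentiating at $t=0$ gives $h[\alpha,\beta,\beta,\beta]\ge0$. Thus (4) holds for $h$, and in particular

$$
h[\alpha,\beta,\beta,\beta]=0. \tag{5}
$$

The form $h[\cdot]$ is symmetric in its first two and in its last two arguments. Let $h_{ij}$ be its value with $\alpha_i,\alpha_j$ in the first two positions and the other two measures in the last two. Equation (4) gives $\sum_{j\ne i}h_{ij}=0$ for each $i$. Adding the equations for $i=1,2$ and subtracting those for $i=3,4$ gives $h_{12}=h_{34}$. By fullness, (a) and (b) hold.

For $\alpha,\alpha',\beta\in\mathcal N$, put $\alpha_t=(1-t)\beta+t\alpha$ and $\beta_t=(1-t)\beta+t\alpha'$. By (5),

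$$
0\le h[\alpha_t,\alpha_t,\beta_t,\beta_t]=t^2\,h[\alpha-\alpha',\alpha-\alpha',\beta_t,\beta_t].
$$

Divide by $t^2$ and let $t\downarrow0$. This proves (c) for every $\sigma$ of mass zero, since such a $\sigma$ is a multiple of some $\alpha-\alpha'$. By (5), adding a multiple of $\beta$ to $\sigma$ does not change the form, so (c) holds in general.

Thus $h$ is admissible, hence zero. This gives $H=0$, a contradiction. ∎

### S.3. Proof of Theorem 2

The case without a tie in the next lemma is due to Almendra-Hernández and Martínez-Sandoval (2021, Proposition 9).

**Lemma 2.** *Every ranking of the six pairs from $\{1,2,3,4\}$ that is strict, or strict except for one tie between two pairs, is realized by the distances among four distinct points in the plane.*

*Proof.* Choose squared distances near one with the prescribed ranking. Their $3\times3$ Gram matrix, based at the fourth point, is positive definite. Multiply the smallest squared distance, or both smallest if they are tied, by $s\in[0,1]$. The ranking, including its ties, does not change.

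At $s=0$ the Gram matrix is not positive semidefinite. If it were, the distances would be realized by four points of which two coincide, say the first two. This would produce two ties, $\rho_{13}=\rho_{23}$ and $\rho_{14}=\rho_{24}$. By continuity, the smallest eigenvalue is zero at some $s>0$. The corresponding points are distinct and coplanar. ∎

The *planar design* has $\Omega=\mathbb R^2$, with $\mathcal N$ the laws having smooth compactly supported densities. The set $\mathcal P$ consists of the 720 strict rankings, and $\Pi$ ranks the six distances. By Lemma 2 this design is full.

**Lemma 3.** *Zero is the only admissible function for the planar design.*

*Proof.* The argument uses the double limit property of inner products (Grothendieck, 1952; Krivine and Maurey, 1981).

Let $\pi,\pi'$ differ by exchanging two consecutively ranked pairs $e,f$. We show that $h(\pi)=h(\pi')$. Such exchanges connect all rankings, so $h$ will be constant, and (b) will give $h=0$.

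The set $e\cup f$ has at least three elements, so it contains $\{1,2\}$ or $\{3,4\}$. By (a), we may assume the former. By Lemma 2, choose distinct points $y_1,\ldots,y_4$ for which $e,f$ are tied and all other comparisons are as in $\pi$.

Let $\Phi$ be the difference of the squared lengths of $e$ and $f$. Choose its sign so that nearby configurations have pattern $\pi$ when $\Phi>0$ and $\pi'$ when $\Phi<0$. For $i=1,2$, the gradient $\nabla_{y_i}\Phi$ is twice the difference of two distinct points, and so is nonzero. Hence there are sequences $a_i\to y_1$ and $b_j\to y_2$ such that

$$
\Pi(a_i,y_2,y_3,y_4)=\pi,\qquad \Pi(y_1,b_j,y_3,y_4)=\pi'. \tag{6}
$$

Let $\gamma_y^\epsilon\in\mathcal N$ be supported in $B(y,\epsilon)$. On the countable set $\{a_i\}\cup\{b_j\}$, consider the three kernels

$$
(a,b)\longmapsto h[\gamma_a^\epsilon,\gamma_b^\epsilon,\beta,\beta],\qquad
\beta=\gamma_{y_3}^\epsilon,\quad\gamma_{y_4}^\epsilon,\quad\tfrac12(\gamma_{y_3}^\epsilon+\gamma_{y_4}^\epsilon).
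$$

They are positive semidefinite by (c) and bounded by $\max|h|$. Along some sequence $\epsilon\to0$ they converge pointwise to bounded positive semidefinite kernels $K_3,K_4,K_{34}$. Along the same sequence,

$$
h[\gamma_a^\epsilon,\gamma_b^\epsilon,\gamma_{y_3}^\epsilon,\gamma_{y_4}^\epsilon]\longrightarrow L(a,b),\qquad L=2K_{34}-\tfrac12(K_3+K_4).
$$

A strict ranking is stable under small perturbations. Thus $L(a,b)=h\{\Pi(a,b,y_3,y_4)\}$ whenever that ranking is strict, and (6) implies

$$
\lim_i\lim_jL(a_i,b_j)=h(\pi),\qquad \lim_j\lim_iL(a_i,b_j)=h(\pi').
$$

Each of $K_3,K_4,K_{34}$ has the form $\langle\phi(a),\phi(b)\rangle$ for a bounded map $\phi$ into a Hilbert space. Pass to subsequences along which $\phi(a_i)$ and $\phi(b_j)$ converge weakly for all three maps. For each kernel, both iterated limits equal the inner product of the weak limits. The two iterated limits of $L$ therefore agree. ∎

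*Proof of Theorem 2.* Give $\mathbb A$ the $\ell^1$ distance. By Lemmas 1 and 3, there are planar stratum laws $\theta_1,\ldots,\theta_J$ and $\eta>0$ such that the convex hull of the $\Lambda(\theta_j)$ contains the closed ball of radius $3\eta$ about $\Lambda_0$. These choices depend on neither $\mathcal Y$ nor $\theta^*$.

Transfer these laws, and those in the support of $Q_0$, to $\mathcal Y$. If $d=\infty$, use an isometric copy of the plane. If $d<\infty$, fix $o\in\mathcal Y$ and replace a planar response $y$ by $\exp_o\{t(y,tW)\}$. Here $W$ is independent with a smooth compactly supported density on $\mathbb R^{d-2}$, and is absent if $d=2$.

For small $t$, the transferred laws have smooth densities and are untied. Product laws remain product laws. Distances divided by $t$ converge to the planar distances, so the pattern laws converge as $t\to0$.

Choose $t$ so that $\Lambda_0$ and every $\Lambda(\theta_j)$ move by at most $\eta$, and mark transferred objects with a prime. Every linear functional $f$ of norm one on the direction space of $\mathbb A$ satisfies

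$$
\max_jf\{\Lambda(\theta_j')-\Lambda_0'\}\ge3\eta-2\eta=\eta.
$$

The new convex hull therefore contains the closed ball of radius $\eta$ about $\Lambda_0'$.

Put $\lambda=\eta/(2+\eta)$. Since $\theta^*$ is untied, $\Lambda(\theta^*)\in\mathbb A$. The point

$$
\frac{\Lambda_0'-\lambda\Lambda(\theta^*)}{1-\lambda}
$$

is within $2\lambda/(1-\lambda)=\eta$ of $\Lambda_0'$, so it equals a convex combination $\sum_jw_j\Lambda(\theta_j')$. Let the strata of $P_0$ follow $Q_0'$. Let those of $P_1$ be $\theta^*,\theta_1',\ldots,\theta_J'$, with weights $\lambda,(1-\lambda)w_1,\ldots,(1-\lambda)w_J$. Both four-subject laws equal $\Lambda_0'$. ∎

### S.4. Proof of Theorem 3

A kernel of lower degree can be viewed as one of higher degree by ignoring arguments.

**Dimension at least two.** Apply Theorem 2 to a dependent untied law. A valid ordinal kernel of degree four would have mean zero under $P_0$ and positive mean under $P_1$, which is impossible. Theorem 1 supplies degree five.

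**Dimension one: four suffice.** Now $\mathcal Y$ is a line or a circle. We use a version of the two-sample statistic of Watson (1962), in the four-point form that Lehmann (1951) used on the line.

In the circular case, cut the circle at any point. Order four responses, breaking ties at random, and call the pairing of first with third and second with fourth the *crossing pairing*. Let $\chi(y_1,\ldots,y_4)$ be the probability that it is $12|34$.

The function $\chi$ is ordinal. For distinct points, each pair in the crossing pairing is joined by a minimizing geodesic through a third point. It is therefore the strictly longest side of some triangle. No second pairing has this property. Indeed, two pairings form a four-cycle, every triangle contains two edges of the cycle, and a shortest edge of the cycle cannot be strictly longest in any triangle.

For coincident points, $\chi$ depends only on which points coincide, and the pattern records this. If at least three coincide, the three pairings are equally likely. If $y_i=y_j$ and no three coincide, the two pairings that separate $i$ from $j$ each have probability $1/2$.

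Take $H=I(x_1=x_2\ne x_3=x_4)(1/3-\chi)$. With $q_a=P(X=a)$ and $\nu_a$ the law of $Y$ given $X=a$,

$$
E_\theta H=\sum_{a\ne b}q_a^2q_b^2(1/3-\chi_{ab}),\qquad \chi_{ab}=\int\chi\,d\nu_a\,d\nu_a\,d\nu_b\,d\nu_b.
$$

The randomized probability transform of $(\nu_a+\nu_b)/2$ implements the tie-breaking. It turns $\nu_a,\nu_b$ into continuous distribution functions $F,G$, which agree if and only if $\nu_a=\nu_b$. Put $\Delta(u)=G\{F^{-1}(u)\}-u$ and $g=u'-u+\Delta(u')-\Delta(u)$. For uniform $U$,

$$
\chi_{ab}=4\iint_{u<u'}g(1-g)\,du\,du'=\tfrac13-4\operatorname{Var}\Delta(U).
$$

The term linear in $\Delta$ vanishes because $\int_0^u(1-2s)\,ds=\int_0^{1-u}(1-2s)\,ds$.

If the variance is zero, then $\Delta$ is almost everywhere constant. The bounds $0\le u+\Delta(u)\le1$ force that constant to be zero, and monotonicity gives $F=G$. Hence $H$ is valid.

**Three never suffice.** We include the elementary argument. Restrict to two values of $X$ and two of $Y$. Let $q=P(X=1)$, and let $\alpha,\beta$ be the probabilities of the first response value given $X=1$ and $X=0$. The mean of a kernel of degree three has the form

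$$
(1-q)^3f_0(\beta)+q(1-q)^2f_1(\alpha,\beta)+q^2(1-q)f_2(\alpha,\beta)+q^3f_3(\alpha),
$$

where the $f_j$ are polynomials, $f_1$ is affine in $\alpha$, and $f_2$ is affine in $\beta$. For a valid kernel, every $f_j$ vanishes when $\alpha=\beta$. Thus $f_0=f_3=0$, and letting $q\to0,1$ gives $f_1,f_2\ge0$. A nonnegative affine function with an interior zero vanishes identically. The mean is therefore always zero, contradicting validity. ∎

### S.5. Proof of Theorem 4

We first mask dependence in a finite model. Let $\mathcal P$ be the set of graphs on $\{1,2,3,4\}$. Each symmetric $5\times5$ zero-one matrix $\kappa$ defines a *graph design*. Its space is the set of types $\Omega=\{1,\ldots,5\}$, its class $\mathcal N$ contains all laws on $\Omega$, and $\Pi(t_1,\ldots,t_4)=(\kappa(t_i,t_j))_{i<j}$. This family is full.

**Lemma 4.** *Zero is the only admissible function for the graph designs.*

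*Proof.* Fix a graph $G$, and let $\kappa$ agree with $G$ on the pairs other than $12$. Set

$$
\kappa(1,2)=1,\qquad \kappa(5,2)=\kappa(1,1)=\kappa(1,5)=\kappa(5,5)=0,\qquad \kappa(5,j)=\kappa(1,j)\quad(j=3,4).
$$

For $\sigma=\delta_1-\delta_5$ and $\beta$ supported on $\{3,4\}$, we have $h[\sigma,\sigma,\beta,\beta]=0$. By (c) and the Cauchy–Schwarz inequality, $h[\sigma,\delta_2,\beta,\beta]=0$. Polarization gives $h[\sigma,\delta_2,\delta_3,\delta_4]=0$. Thus $h$ does not depend on the edge $12$, nor, by (a), on $34$.

For each pairing $M$, let $h_M$ be $h$ relabelled so that $M$ plays the role of $12|34$. Expand it uniquely as

$$
h_M(G)=\sum_Fc_M(F)\,I(F\subseteq G),
$$

where $F$ ranges over edge sets. Then $c_M(F)=0$ whenever $F$ meets $M$, and $\sum_Mc_M(F)=0$ by (b).

If $F$ meets at least two pairings, all three coefficients vanish. If $F$ is nonempty and lies in one pairing, transposing the endpoints of one of its edges fixes $F$ and exchanges the other two pairings. Their coefficients are then equal and sum to zero. If $F$ is empty, all three coefficients are equal and sum to zero. Hence $h=0$. ∎

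Choose the list defining $Q_0$ to include the uniform law on the types for every $\kappa$. Let the *signal law* have $\kappa$ equal to the identity matrix, with genotype and type $(X,T)$ uniform on $\{(0,1),(1,2)\}$. By Lemmas 1 and 4, $\Lambda_0$ is interior to $\mathcal C$. Hence there is a finitely supported distribution $Q_1$ on stratum laws that gives the signal law a probability $\lambda_1>0$ and satisfies

$$
\int\Lambda\,dQ_1=\int\Lambda\,dQ_0. \tag{7}
$$

The numbers $m$ and $\lambda_1$ are absolute constants.

We next encode types as points, by perturbing Lenz's configuration of spheres in orthogonal subspaces (see Erdős, 1960). Fix $0<\epsilon\le1/3$ and write $\mathbb R^{13}=\mathbb R^4\times\mathbb R^4\times\mathbb R^5$. For a subject of type $t$, draw $\omega$ uniformly from the cap $\{\omega\in S^3:\omega_1\ge\sqrt3/2\}$. Use an independent fair coin to choose one of two *sides*:

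$$
\xi=\big(\sqrt{1-\epsilon^2}\,\omega,\ 0,\ \epsilon e_t\big)
\qquad\text{or}\qquad
\xi=\big(0,\ \sqrt{1-\epsilon^2\|\kappa e_t\|^2}\,\omega,\ \epsilon\kappa e_t\big).
$$

Here $e_t$ is a standard basis vector of $\mathbb R^5$. Both choices are unit vectors. Vectors on opposite sides have inner product $\epsilon^2\kappa(t,t')$. Vectors on the same side have inner product at least $(1-5\epsilon^2)/2>\epsilon^2$.

The response is $Y=\iota(O\xi)$, where $O$ is a Haar orthogonal matrix drawn once per stratum. In a Hilbert space, $\iota$ is an isometric embedding. On a manifold, $\iota(\xi)=\exp_o(s\xi)$, with $\mathbb R^{13}$ identified with a subspace of the tangent space and $s$ sufficiently small in terms of $\epsilon$.

**Lemma 5.**

1. *Under the signal law, conditionally on any $O$, the pair $(X,Y)$ has $\mathcal V^2\ge1/1536$.*
2. *Let $k\le4$, and suppose that $\kappa(t_i,t_j)=\kappa'(t_i',t_j')$ for all $i<j\le k$. With $O$ integrated out, the two laws of $(Y_1,\ldots,Y_k)$ are within $b(\epsilon)$ in total variation, where $b(\epsilon)\to0$ as $\epsilon\to0$ uniformly over these choices.*

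*Proof.* For a fair binary predictor,

$$
\mathcal V^2=\frac1{16}\sum_{a=0}^1\iint\big[(\nu_a-\nu)\{\bar B(y,y')\}\big]^2\,\nu_a(dy)\,\nu_a(dy').
$$

Under the signal law, two vectors are at distance $\sqrt2$ if both their sides and their genotypes differ. Otherwise they are at distance at most $\sqrt{2-2\epsilon^2}$. For small $s$, the map $\iota$ preserves this separation uniformly in $O$.

Thus $\nu\{\bar B(y,y')\}\le3/4$ for $\nu_a\otimes\nu_a$-almost every pair. For fixed $y$ and $y'\sim\nu_a$, the variable $\nu_a\{\bar B(y,y')\}$ is stochastically at least as large as a uniform variable. Each double integral is therefore at least $\int_{3/4}^1(u-3/4)^2\,du=1/192$. This proves the first claim.

For the second claim, the law of $(O\xi_i)_{i\le k}$ given the $\xi_i$ depends only on their Gram matrix. It suffices to compare the two Gram matrices conditionally on the sides. Their diagonal and opposite-side entries are the same constants.

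The same-side entries have the form $a_{ij}\langle\omega_i,\omega_j\rangle+b_{ij}$, with deterministic $a_{ij}\to1$ and $b_{ij}\to0$. The six inner products of four independent uniform points of $S^3$ have a joint Lebesgue density, being the correlations of a nonsingular Wishart matrix. This remains true after conditioning on the cap and passing to a subvector. Translations and dilations act continuously on $L^1$, so both laws of the same-side entries converge in total variation to the same limit. There are only finitely many choices of sides, types and matrices, which gives uniformity. ∎

*Proof of Theorem 4.* Under $P_j$, let $Z$ consist of a stratum law drawn from $Q_j$ and an independent Haar matrix $O$. Generate the responses as above. Conditional independence holds under $P_0$. Under $P_1$, Lemma 5 gives $E\mathcal V^2\ge c_0:=\lambda_1/1536$.

By (7), four matched subjects can be coupled to have the same genotypes and the same graph under both laws. Lemma 5 then bounds the total variation distance by $b(\epsilon)$, which is at most $\eta$ for small $\epsilon$.

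A kernel as in the last assertion would have mean zero under $P_0$ and mean at least $\lambda_1\psi(1/1536)$ under $P_1$. Since it is bounded, this is impossible for small $\eta$. ∎

### S.6. Proof of Theorem 5

**Upper bound.** Let $M$ be the number of strata with at least five subjects. Since $5\le n\le N$,

$$
EM\ge N\binom n5N^{-5}(1-1/N)^{n-5}\ge\frac{n^5}{e\,5^5N^4}.
$$

The indicators counted by $M$ are negatively associated, so $P(M<EM/2)\le\exp(-EM/8)$ (Dubhashi and Ranjan, 1998).

Given $M$, these strata form a uniformly chosen subset of size $M$. Given the subset, the kernel values are independent and lie in an interval of length one. Apply the inequality of Hoeffding (1963) once to the kernel values and once to sampling strata without replacement. With $\mathcal S_r=E\mathcal S(X^{(r)},Y|Z)$, this gives

$$
P\big(|\hat{\mathcal S}_r-\mathcal S_r|\ge3v/8\mid M\big)\le4\exp(-9Mv^2/128).
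$$

By Theorem 1, $\mathcal S_r=0$ outside $\mathcal A$ and $\mathcal S_r\ge3v/4$ on $\mathcal A$. Therefore

$$
P(\hat{\mathcal A}\ne\mathcal A)\le\exp(-EM/8)+4p\exp(-9v^2EM/256).
$$

Since $EM\ge v^2EM\ge C^2\log p/(e\,5^5)$, this is at most $1/p$ for a sufficiently large $C$.

**Lower bound.** We combine (7) with Fano's inequality. Matching low-order moments within strata is also the approach of Canonne et al. (2018).

Let $w=c_1\min(1,v_n)$, where $c_1\in(0,1)$ is a small absolute constant. Under hypothesis $r\in\{1,\ldots,p\}$, draw the following independently for each stratum:

- a stratum law for $(X^{(r)},T)$, together with its matrix $\kappa$, from $(1-w)Q_0+wQ_1$;
- for each other predictor, a frequency uniform on $\{1/6,\ldots,5/6\}$;
- a Haar matrix $O$.

Within a stratum, the other predictors are independent Bernoulli variables with these frequencies, independent of $(X^{(r)},T)$. Responses are generated as in Section S.5. Setting $w=0$ defines a reference hypothesis that does not depend on $r$.

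Define the *auxiliary data* to contain all stratum labels and all genotypes. For a stratum with $k\le4$ subjects, include the graph $(\kappa(T_i,T_j))_{i<j}$. For a stratum with $k\ge5$, include $\kappa$ and all the types.

The actual data can be simulated from the auxiliary data without knowing $r$, up to total variation error $Nb(\epsilon)$. For $k\ge5$ the simulation is exact. For $k\le4$, use any fixed matrix and types producing the observed graph, and apply Lemma 5. Choose $\epsilon$ so that $Nb(\epsilon)\le1/16$.

We now bound the Kullback–Leibler divergence of the auxiliary data under hypothesis $r$ from their reference law. Given the labels, the strata are independent. The other predictors contribute nothing to the divergence. By (7), neither does a stratum with $k\le4$.

For $k\ge5$, every outcome of $(\kappa,(X_i^{(r)},T_i)_{i\le k})$ has reference probability at least $(5m)^{-1}10^{-k}$. This is because $Q_0$ includes, for every $\kappa$, a fair genotype with an independent uniform type. The two laws of this outcome differ by $w$ times a difference of probability vectors. Their chi-squared divergence, which bounds the Kullback–Leibler divergence, is thus at most $10m\,w^2\,10^k$. The total divergence is at most

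$$
10m\,w^2N\sum_{k\ge5}\binom nk\Big(\frac{10}N\Big)^k
\le10m\,e^{10}w^2\frac{n^5}{N^4}
\le\frac{\log p}8
$$

for sufficiently small $c_1$.

By Fano's inequality and $p\ge16$, every estimator of a uniformly chosen $r$ from the auxiliary data errs with probability at least

$$
1-\frac18-\frac{\log2}{\log p}\ge\frac58.
$$

From the actual data, the error probability is at least $9/16$.

The number of signal strata is binomial with mean $Nw\lambda_1$. Since $n\le N$, we have $Nw\ge c_1\sqrt N$. For $N\ge N_0$, this number is therefore at least half its mean with probability at least $15/16$. On that event, $\mathcal A=\{r\}$ and

$$
E\mathcal V^2(X^{(r)},Y|Z)\ge w\lambda_1/3072\ge v,
$$

provided that $c=c_1\lambda_1/3072$.

A screening procedure estimates $r$ by reporting the selected index when it selects a singleton, and an arbitrary index otherwise. Hence, with probability at least $9/16-1/16=1/2$, the drawn law satisfies (A1) and (A2) and the procedure fails. At least one such law has failure probability at least $1/2$. ∎
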